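# Column Generation for Scheduling Unrelated Parallel Machines: Exponentially Many Iterations and an EXPTIME-Complete Prediction Problem

Claude

*Autonomous unpublished manuscript*

Vredeveld and Hurkens used column generation to solve a time-indexed relaxation for minimizing total weighted completion time on unrelated parallel machines. They left open whether the number of columns is polynomially bounded. We study the unstabilized procedure that adds a column of minimum reduced cost for each machine, deletes no columns, and starts from a prescribed feasible schedule together with all columns of at most two jobs. We prove that it can take $2^{\Omega(n)}$ iterations on $n$ jobs, and that deciding whether it ever generates a given column is EXPTIME-complete. Both lower bounds hold for weights at most 9, polynomially bounded processing times, and every way of breaking ties. The proof uses the pool of old columns as a memory of exponential size.

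(*Production-Scheduling: Multiple Machines; Linear Programming: Column Generation; Computational Complexity*)

## 1. Introduction

This paper determines how complicated a run of column generation can be on a standard scheduling relaxation. In the problem $R\|\sum w_jC_j$, each of $n$ jobs must be processed nonpreemptively on one of $m$ machines. Job $j$ has weight $w_j$ and takes time $p_{ij}$ on machine $i$, and the total weighted completion time is to be minimized.

Vredeveld and Hurkens (2002) compared three relaxations of this problem. They proved that the one in starting-time variables, (LPX), dominates the other two. In their experiments it also gave the best schedules and was the fastest to solve. They solved it by Dantzig-Wolfe decomposition and column generation, following Van den Akker et al. (2000), and pointed out that they knew of no bound on the number of columns needed.

The issue is not confined to scheduling. Column generation is the dual form of the cutting-plane method of Kelley (1960), and its slow convergence on some instances is well documented (Lübbecke and Desrosiers 2005). Dadush et al. (2022) note the absence of general quantitative guarantees. Nesterov (2004, Section 3.3) presents a convex problem over a ball on which Kelley's method can take exponentially many steps. Zhang and Sandholm (2024) prove exponential lower bounds for the related double oracle algorithm in games, some of them independent of tie-breaking. In these examples the function or the game is designed for the purpose. In the scheduling relaxation, all right-hand sides equal one and the column costs are dictated by the ratio rule.

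Much more is known about the simplex method. Klee and Minty (1972) showed that it can take exponentially many pivots, and Disser and Skutella (2019) showed that its run can encode any problem in NP. Adler et al. (2014) gave a pivot rule whose path is PSPACE-complete to predict, and Fearnley and Savani (2015) proved PSPACE-completeness for Dantzig's rule. For that rule one cannot go further, because it remembers only the current basis. Column generation, by contrast, remembers every column it has produced.

We consider unstabilized column generation with exact pricing on every machine in every iteration and without column deletion. It starts from a feasible schedule, given as part of the input, and from all columns with at most two jobs. For this procedure we prove two results.

- The number of iterations can be $2^{\Omega(n)}$ (Theorem 2).
- Deciding whether a given column is ever generated is EXPTIME-complete (Theorem 3). In particular, this cannot be decided in polynomial time, and this conclusion needs no complexity assumption.

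Our instances have weights at most 9 and polynomially bounded processing times, so (LPX) itself has polynomial size. The lower bounds hold whichever optimal dual solutions and minimum columns are chosen. They also hold for the set-partitioning formulation, in which a column may not repeat a job (Chen and Powell 1999).

We borrow several standard ideas. Linear programs can evaluate circuits (Dobkin et al. 1979), and geometrically decreasing scales keep later gates from disturbing earlier ones; see, for example, Fearnley et al. (2024). The cost of a machine is a sum of squares (Skutella 2001, Bansal et al. 2016). Binary counters underlie many lower bounds for pivot rules. The new elements are a counter that is not disturbed by old columns, a memory made of old columns, and the realization of both by a scheduling instance.

Section 2 defines the procedure. Section 3 introduces a more convenient model and shows that scheduling instances simulate it. Section 4 builds the counter and Section 5 the memory. Section 6 discusses the limits of the results.

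## 2. The Relaxation and the Procedure

The relaxation (LPX) has a variable for each machine, job, and starting time within a horizon $T$. Dantzig-Wolfe decomposition replaces these variables by weights on *semi-schedules*, which are single-machine schedules that may omit or repeat jobs. Throughout, job weights are positive and $T$ is any number with $T\ge\max_i\sum_jp_{ij}$.

The constraint coefficients of a semi-schedule depend only on its multiset $S$ of jobs. The cheapest semi-schedule for $S$ has no idle time and follows the ratio rule (Smith 1956). We therefore identify a *column* of machine $i$ with a multiset $S$ of total length at most $T$. Its cost is

$$c_i(S)=\sum_{j\in S}w_jp_{ij}+\sum_{\{j,k\}\subseteq S}\min(w_jp_{ik},\,w_kp_{ij}), \tag{1}$$

where copies of a job count as different elements. Let $n_j(S)$ be the multiplicity of $j$ in $S$, and write $\pi(S)=\sum_jn_j(S)\pi_j$ for any vector $\pi$. The master problem is

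$$\text{(LPX}'\text{)}\qquad \min\sum_{i,S}c_i(S)\lambda_{iS}\quad\text{s.t.}\quad\sum_{i,S}n_j(S)\lambda_{iS}=1\ \ \forall j,\qquad\sum_S\lambda_{iS}=1\ \ \forall i,\qquad\lambda\ge0.$$

With dual variables $\pi_j$ and $\alpha_i$, the reduced cost of a column is $c_i(S)-\pi(S)-\alpha_i$.

Vredeveld and Hurkens price each machine exactly, but do not specify the initial columns or a deletion policy. We fix these as follows.

**Procedure CG.** The input is an instance and a feasible schedule $\sigma$. The *initial pool* consists of the columns of $\sigma$ and all columns with at most two jobs, including the empty ones. In iteration $t=0,1,2,\dots$:

1. Compute an optimal dual solution of (LPX′) restricted to the pool.
2. For each machine, find a column of minimum reduced cost, and add it to the pool if its reduced cost is negative.
3. Stop if no column was added.

Our lower-bound proofs use only two properties of the family of columns: it contains every set of jobs, and it is closed under removing a job. They therefore apply unchanged to the set-partitioning formulation.

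## 3. A Model and Its Simulation

A *model* has a few machines with simple columns, and a convex objective that depends on how much these machines use each job. We will realize the objective by further machines whose useful columns all lie in the initial pool.

### 3.1. Active Machines and Networks

Each *active machine* has its own jobs, divided into at least three numbered groups. A group contains a *default job* of weight 8 and two *signal jobs*, one of weight 8 and one of weight 8 or 9. A *regular column* has exactly one job from each group and at most one job of weight 9. The *default column* $\bar h$ consists of the default jobs. Let $R$ be the largest number of groups on an active machine.

A *network* takes a real vector $u$ indexed by the signal jobs and evaluates a sequence of gates. Gate $\ell$ has *argument* $y_\ell$ and *value* $g_\ell$, given by

$$y_\ell=\beta_\ell+\sum_jA_{\ell j}u_j+\sum_{k<\ell}B_{\ell k}g_k,\qquad g_\ell=\max(0,y_\ell).$$

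It also has a positive integral *penalty* $\kappa_\ell$. We require

$$\sum_\ell\kappa_\ell|B_{\ell k}|\le 1/2\qquad\forall k. \tag{2}$$

An *output gate* is one whose value no other gate uses. Given integers $\gamma_j$, the network defines the function

$$V(u)=\sum_j\gamma_ju_j+\sum_\ell\kappa_\ell g_\ell .$$

All entries of $\beta$, $A$, and $B$ must be integral multiples of $2^{-E}$ for some $E$. The *size* of a model is the sum of $E$, the numbers of jobs and gates, and the largest absolute value of an entry of $\beta,\gamma,\kappa,A,B$. We write "poly" for a quantity bounded by a fixed polynomial in this size.

**LEMMA 1.** *(a) $V$ is convex. Every subgradient of $V$ at $u$ has the form $\gamma+A^{T}\mu$ with $0\le\mu\le2\kappa$, where every output gate satisfies*

$$0\le\mu_\ell\le\kappa_\ell,\qquad\mu_\ell=0\ \text{ if }y_\ell<0,\qquad\mu_\ell=\kappa_\ell\ \text{ if }y_\ell>0. \tag{3}$$

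*(b) If $g'\ge0$, $r\ge0$, and $g'\ge\beta+Au+Bg'-r$, then $\gamma^Tu+\kappa^Tg'\ge V(u)-2\kappa^Tr$.*

PROOF. Consider the dual pair of linear programs

$$\min\{\kappa^Tg':g'\ge0,\ g'\ge\beta+Au+Bg'\},\qquad\max\{\mu^T(\beta+Au):0\le\mu\le\kappa+B^T\mu\}.$$

By (2) and backward induction, every feasible $\mu$ has $|(B^T\mu)_k|\le1$ and $\mu_k\le2\kappa_k$ for all $k$.

Going backward through the gates, set $\mu_k=\kappa_k+(B^T\mu)_k$ if $y_k>0$, and $\mu_k=0$ otherwise. The same induction shows that this $\mu$ is feasible. It is complementary to the vector $g$ of gate values, so both are optimal.

Thus $V(u)-\gamma^Tu$ is the maximum of $\mu^T(\beta+Au)$ over a polytope that does not depend on $u$. Hence $V$ is convex, and its subgradients are the vectors $\gamma+A^T\mu$ with $\mu$ optimal. Complementary slackness with $g$ gives (3).

For (b), an optimal $\mu$ gives $\kappa^Tg'\ge\mu^T(g'-Bg')\ge\mu^T(\beta+Au)-2\kappa^Tr$. □

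Suppose that each active machine has a set of *stored* regular columns, including its default column. A *solution* $\lambda$ gives each active machine a probability distribution over its stored columns. The *usage* $u_j$, also written $u(j)$, is the total weight of the columns containing $j$. It is defined for default jobs too, although $V$ ignores those entries. The *model problem* is to minimize $V(u)$ over all solutions.

We extend subgradients by zero on the default jobs. A pair $(\lambda,q)$ is an *equilibrium* if $q$ is a subgradient of $V$ at $u$ and every column of positive weight minimizes $q(h)$ among the stored columns $h$ of its machine. By convexity, $\lambda$ is optimal if and only if it belongs to an equilibrium.

A solution is *small* if every default column has weight at least $3/4$ and

$$\sum_\ell\Big(|\beta_\ell|+\sum_j|A_{\ell j}|u_j\Big)\le1/4. \tag{4}$$

### 3.2. From Networks to Equations

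A *literal* of a variable $x$ is $x$ or $1-x$.

**LEMMA 2.** *From a model one can construct in polynomial time a system of equations in variables $x\in[0,1]$, with integral costs $c_x$ of absolute value poly. Each job $j$ of an active machine has one equation, which says that $u_j$ plus a sum of literals equals 1. Every other equation says that a sum of literals equals 1. For some constant $V_0$, the following hold.*

*(a) If values in $[0,1]$ satisfy each equation up to an error $\zeta$, then $\sum_xc_xx\ge V(u)+V_0-\mathrm{poly}\cdot\zeta$.*

*(b) Let $u$ be the usage of a small solution. For every $u'$ sufficiently close to $u$ whose default entries lie in $[0,1]$, the system for $u'$ has a solution of cost $V(u')+V_0$. The signal entries of $u'$ may be negative.*

*(c) If $u$ is the usage of the default columns, some 0–1 vector satisfies all equations but one. That equation does not belong to a job of an active machine, and its left-hand side is 0.*

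PROOF. An equation $x_0=x_1+\dots+x_k$, with repetitions allowed, takes the required form when written as $(1-x_0)+x_1+\dots+x_k=1$. The same applies if one of the summands is $u_j$.

Increase $E$ so that $\varphi=2^{-E}$ satisfies $\varphi\le1/8$ and $\varphi\sum_j|A_{\ell j}|\le1/8$ for all $\ell$. The equations

$$\tau_1+\tau_1=1,\qquad\tau_{r-1}=\tau_r+\tau_r\quad(r=2,\dots,2E)$$

force $\tau_r=2^{-r}$. For a signal job $j$, introduce $x_j=u_j+\tau_E$, with cost $\gamma_j$. For a default job, introduce $x_j=u_j$. For each gate, introduce a variable $g_\ell$ with cost $\kappa_\ell$. All other costs are zero.

Substitute $u_j=x_j-\varphi$ in $y_\ell$, and split each coefficient into units and binary digits. Where a fraction $2^{-r}x_j$ or $2^{-r}g_k$ is needed, produce it by a chain of halving equations as above. Then $y_\ell=Y_\ell^+-Y_\ell^-$, where $Y_\ell^+$ and $Y_\ell^-$ are sums of poly many variables. With two new variables per gate, add

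$$x'_\ell=g_\ell+Y_\ell^-,\qquad x'_\ell=Y_\ell^++x''_\ell .$$

These equations express $g_\ell\ge y_\ell$. Put $V_0=\varphi\sum_j\gamma_j$.

(a) An error of at most $\zeta$ in one variable of a halving chain gives an error of at most $(\zeta+\zeta)/2=\zeta$ in the next. Also $|x_j-u_j-\varphi|\le2\zeta$ for signal jobs. Hence $g\ge\beta+Au+Bg$ holds up to $\mathrm{poly}\cdot\zeta$, and Lemma 1(b) applies.

(b) Give each $g_\ell$ its value in the network. This determines all variables. They are nonnegative as long as $u'_j\ge-\varphi$ for the signal jobs, and the cost is $V(u')+V_0$. At $u'=u$, (2) and (4) give $\sum_\ell g_\ell\le1/2$, and hence $Y_\ell^++Y_\ell^-\le3/4$. So all variables other than those of the default jobs are at most $3/4$. By continuity, they remain below 1 near $u$.

(c) Set the variables of the default jobs to 1 and all others to 0. Only $\tau_1+\tau_1=1$ fails. □

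### 3.3. From Equations to Machines

Let $\rho\ge\max_x|c_x|$ be a multiple of 72, to be fixed in Theorem 1. The quantities called poly do not depend on $\rho$. We give each job a *reference price* $\bar\pi_j$ and each machine a set of *eligible* jobs.

*Active machines.* The eligible jobs of an active machine are its own jobs. If it has $R'$ groups, put $\Lambda_l=8(R'-l+1)+1/2$. A job $j$ in group $k$ has

$$p_{ij}=\rho kw_j,\qquad\bar\pi_j=\rho w_j\sum_{l=1}^k(\Lambda_l+w_j/2).$$

*Row jobs.* Each equation is represented by a *row job*. For the equation of a job $j$ of an active machine, this is $j$ itself. For any other equation, it is a new job of weight 1 and reference price $6\rho$.

*Splitters.* For each variable $x$, let $K$ be one more than the number of occurrences of its literals. For $s=1,\dots,K$, create four *private jobs* $J^2_s,J^5_s,J^-_s,J^+_s$, of weights $2,5,3,3$. A private job of weight $w$ has reference price $\rho w(5+w/2)$.

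Each machine belonging to $x$ has two *regular* columns, called *off* and *on*, and its eligible jobs are those in these columns. For each $s$, with indices modulo $K$, there are four such machines:

| Machine | Off column | On column |
|---|---|---|
| first splitter | $\{J^2_s,J^-_s\}$ | $\{J^5_s\}$ |
| second splitter | $\{J^5_s\}$ | $\{J^2_{s+1},J^+_s\}$ |
| negative link | a row job, or $\emptyset$ | $\{J^-_s\}$ |
| positive link | $\{J^+_s\}$ | a row job, or $\emptyset$ |

On a splitter, the eligible jobs have $p_{ij}=\rho w_j$.

*Links.* Each occurrence of $1-x$ gets its own negative link, and each occurrence of $x$ its own positive link. Such a link uses the row job of the equation concerned, and its two eligible jobs have $p_{ij}=(\bar\pi_j-\rho)/w_j$.

The remaining links use $\emptyset$. One of the remaining positive links is the *cost link* of $x$, and its eligible job has $p_{ij}=(\bar\pi_j-c_x)/3$. On the others, $p_{ij}=\bar\pi_j/3$.

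*Other processing times.* Let $\Pi=2\rho+\max_j\bar\pi_j$. On all machines above, ineligible jobs have $p_{ij}=10\Pi$. Finally, add a *spare machine* on which every job takes time $\Pi$ and counts as ineligible. Its only regular column is $\emptyset$.

Suppose that each machine belonging to $x$ gives weight $x$ to its on column and $1-x$ to its off column. Then each private job is covered once, and each row job receives the sum of the literals in its equation. In particular, Lemma 2(c) yields a feasible schedule $\sigma$ in which the active machines process their default columns and the one uncovered row job goes to the spare machine. In the resulting initial pool, the default columns are the only regular columns of active machines.

All processing times are positive multiples of $1/3$. Tripling them makes them integral and only rescales the costs and dual solutions, so we ignore this point below.

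The *base column* of a machine is its default column, its off column, or, for the spare machine, $\emptyset$. The *excess* $\operatorname{exc}_i(S)$ is $c_i(S)-\bar\pi(S)$ minus the same quantity for the base column. The cost of a feasible solution of (LPX′) is a constant plus its total excess $\sum_{i,S}\lambda_{iS}\operatorname{exc}_i(S)$.

**LEMMA 3.** *The on column of the cost link of $x$ has excess $c_x$, and all other regular columns have excess 0. Every irregular column $S$ has excess at least $\Delta(|S|+1)$, where $\Delta=\rho/(R+8)$.*

PROOF. First let $S$ contain only eligible jobs.

On an active machine, let $W_l$ be the total weight of the jobs of $S$ in groups $l,\dots,R'$. By (1),

$$c_i(S)-\bar\pi(S)=\frac\rho2\sum_{l=1}^{R'}\big((W_l-\Lambda_l)^2-\Lambda_l^2\big). \tag{5}$$

Put $v_l=W_l-8(R'-l+1)$ and $v_{R'+1}=0$. The excess is $\rho\Phi$, where $\Phi=\sum_lv_l(v_l-1)/2$ is a nonnegative integer. It vanishes exactly when all $v_l$ lie in $\{0,1\}$.

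In that case, group $l$ contributes weight $8+v_l-v_{l+1}\in\{7,8,9\}$. Weight 7 is impossible, so each group contributes exactly one job, and $v_1\le1$ allows at most one job of weight 9. Conversely, every regular column has $\Phi=0$. If $\Phi\ge1$, then $|S|\le R'+v_1/8$ and $v_1\le1+\Phi$, so $|S|+1\le(R+2)\Phi$.

On a splitter, the computation in (5) gives excess $\rho(W-5)^2/2$, where $W$ is the weight of $S$. Only the two regular columns have $W=5$. For the others, $|S|+1\le W/2+1\le4|W-5|$.

On a link, the statement about regular columns is immediate, and an irregular empty column has excess $\rho$. All processing times are at least $5\rho$. So a column of $k\ge2$ jobs has excess at least $5\rho\binom k2-\rho(k-1)\ge\rho(k+1)$.

Finally, by (1), adding an ineligible job raises the excess by at least $2\rho$. This preserves the bound for an irregular column. Adding $k\ge1$ such jobs to a regular column gives excess at least $2\rho k-\rho\ge\Delta(R+k+1)$. □

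**THEOREM 1.** *One can choose $\rho$, polynomially bounded in the size of the model, so that the following holds. Take any pool containing the initial pool, and regard its regular columns of active machines as stored. Let $\lambda$ be a small optimal solution of the model problem, with usage $u$. Then for every optimal dual solution of the restricted master there are vectors $q$ and $\psi$ such that:*

*(i) $(\lambda,q)$ is an equilibrium;*

*(ii) $\psi\ge0$, and $\psi_j=0$ unless $j$ is a default job with $u_j=1$;*

*(iii) on each active machine, every column of minimum reduced cost is regular, and a regular column $h$ has reduced cost $q(h)+\psi(h)-\psi(\bar h)$.*

PROOF. We first identify an optimal primal solution. Take any feasible solution of the restricted master. Let $\zeta$ be the total weight of its irregular columns, with a column $S$ counted $|S|+1$ times. Let $u'$ be the usage by regular columns of active machines. Give each variable $x$ the weight of the on column of its cost link.

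Each private job lies in the off column of one machine and in the on column of another. Its covering constraint and the convexity constraint of the first machine show that the two machines have on weights differing by at most $\zeta$. The machines of a variable are connected through their private jobs. Hence the covering constraints of the row jobs imply the equations of Lemma 2 for $u'$, up to an error $\mathrm{poly}\cdot\zeta$. By Lemmas 2(a) and 3, the total excess is at least

$$V(u')+V_0+(\Delta-\mathrm{poly})\,\zeta .$$

Choose $\rho$ so that the last term is nonnegative. Moving the irregular weight of each active machine to its default column gives a solution of the model with the same signal usage as $u'$. Thus the total excess is at least $V(u)+V_0$.

This value is attained by using $\lambda$ on the active machines, leaving the spare machine empty, and setting the splitters and links as in Lemma 2(b). The required columns of splitters and links have at most two jobs and are in the pool. This solution is therefore optimal.

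Now let $(\pi,\alpha)$ be any optimal dual solution. In the solution just described, the splitters and links have total reduced cost zero. In the setting that Lemma 2(b) provides for a nearby $u'$, their total reduced cost is nonnegative. The two settings cover the jobs of active machines to extents $1-u$ and $1-u'$, and all other jobs once. Subtracting gives

$$V(u')-V(u)\ge(\bar\pi-\pi)^T(u'-u). \tag{6}$$

Let $q$ be the restriction of $\bar\pi-\pi$ to the signal jobs, and $\psi$ its restriction to the default jobs. By (6) and convexity, $q$ is a subgradient of $V$ at $u$. A default entry of $u$ can always be decreased, and it can be increased if it is below 1. This gives (ii).

The default column has positive weight and hence reduced cost zero. So a column $S$ of eligible jobs on an active machine has reduced cost

$$\operatorname{exc}_i(S)+q(S)+\psi(S)-\psi(\bar h). \tag{7}$$

A column $h$ of positive weight contains every job of its machine with $u_j=1$. It therefore has $\psi(h)=\psi(\bar h)$ and $q(h)=0$. Every stored column has $q(h)\ge\psi(\bar h)-\psi(h)\ge0$. This gives (i).

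It remains to exclude irregular minimizers. The spare machine is empty, so its dual variable is zero, and its one-job columns give $\pi_j\le9\Pi$ for all $j$. Removing an ineligible job from a column of an active machine thus strictly lowers the reduced cost.

By Lemma 1(a), $|q_j|\le Q$ for some $Q=\mathrm{poly}$. Choose $\rho$ so that also $\Delta>RQ$. For an irregular column of eligible jobs, the first three terms of (7) sum to at least $\Delta(|S|+1)-Q|S|\ge\Delta$. For a regular column of signal jobs of weight 8, they sum to at most $RQ$. This proves (iii). □

We will mostly use the following consequence of Theorem 1.

> (∗) Suppose that $h$ is the unique regular column of its machine minimizing $q$, that $q(h)<0$, and that $h$ contains no default job of usage 1. Then CG adds $h$.

## 4. Exponentially Many Iterations

Let $N\ge3$. The *clock* is an active machine with $N$ groups. Group $k$ has a default job $b_k$ and signal jobs $a_k$ and $e_k$, of weights 8 and 9. Let $\omega\le4^{-N}/16$ be a power of $1/2$, and put $\varepsilon_k=4^k\omega$. Set

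$$\gamma(a_k)=-1,\qquad\gamma(e_k)=-(3N-k).$$

For each $k$, the network has an output gate with penalty $5N$ and argument

$$2u(a_k)+u(e_k)-\varepsilon_k. \tag{8}$$

We call $2u(a_k)+u(e_k)$ the *load* of group $k$. The network may have other gates, provided that their contributions to the clock entries of any vector $A^T\mu$ with $0\le\mu\le2\kappa$ have total absolute value at most $1/10$.

Let $t_1,\dots,t_N$ be the binary digits of $t$, least significant first. For $0\le t\le2^N-2$, define a regular column $h_t$ as follows. It contains $b_k$ if $t_k=1$, the job $e_k$ for the smallest $k$ with $t_k=0$, and $a_k$ for every other $k$ with $t_k=0$.

**LEMMA 4.** *Let $0\le t\le2^N-1$, and let the stored columns of the clock be $\bar h,h_0,\dots,h_{t-1}$. Every equilibrium has the following properties.*

*(a) The nondefault columns of the clock have total weight at most $\sum_k\varepsilon_k$. For each $k$, the load is at most $\varepsilon_k$ and $u(e_k)=t_k\varepsilon_k$.*

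*(b) If $t<2^N-1$, then $h_t$ is the unique regular column of the clock minimizing $q$, and $q(h_t)<0$.*

*(c) If $t=2^N-1$, then $q(h)\ge0$ for all regular columns of the clock.*

PROOF. Let $\nu_k(h)$ be 2, 1, or 0 according as $h$ contains $a_k$, $e_k$, or $b_k$. Let $z_k\in[0,5N]$ be the multiplier of gate (8) in Lemma 1(a). Then

$$-q(h)=P(h)-\sum_kz_k\nu_k(h),$$

where $P(\bar h)=0$ and $P(h)$ is within $1/10$ of the integer $-\gamma(h)$. That integer lies in $[2N,4N-2]$ if $h$ contains some $e_k$, and in $[0,N]$ otherwise. We call $P(h)-\sum_kz_k\nu_k(h)$ the *gain* of $h$ at $z$.

Keep $P$ fixed. The equilibrium condition and (3) say that $(\lambda,z)$ is a saddle point of

$$\sum_h\lambda_hP(h)-\sum_kz_k\Big(\sum_h\lambda_h\nu_k(h)-\varepsilon_k\Big),$$

which is maximized over distributions on the stored columns and minimized over $z\in[0,5N]^N$.

We now exhibit a saddle point explicitly. For $i$ with $t_i=1$, let $t(i)<t$ be the number that agrees with $t$ above position $i$, has digit 0 at $i$, and has digits 1 below $i$. Let $\lambda^*$ put weight $\varepsilon_i$ on each $h_{t(i)}$ and the remaining weight on $\bar h$. Put $z^*_i=P(h_{t(i)})$ if $t_i=1$, and $z^*_i=0$ otherwise.

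Under $\lambda^*$, a group with $t_i=1$ has load exactly $\varepsilon_i$. A group with $t_k=0$ has load at most $2\sum_{i<k}\varepsilon_i<\varepsilon_k$. At $z^*$, the columns $\bar h$ and $h_{t(i)}$ have gain zero.

Consider any other stored column $h_s$, and let $i$ be the highest position where $s$ and $t$ differ. Then $s_i=0$ and $t_i=1$. Since $s\ne t(i)$, the number $s$ has a lower zero digit, so $a_i\in h_s$. Every regular column containing an $a_i$ with $t_i=1$ has gain at $z^*$ at most

$$(4N-2+0.1)-2(2N-0.1)<0. \tag{9}$$

Thus $(\lambda^*,z^*)$ is a saddle point.

Saddle points are interchangeable, so $(\lambda,z^*)$ and $(\lambda^*,z)$ are saddle points too. By the first, $\lambda$ uses only $\bar h$ and the columns $h_{t(i)}$. Moreover, since $0<z_i^*<5N$ for $t_i=1$, these groups have load exactly $\varepsilon_i$. Hence $\lambda=\lambda^*$, which proves (a). By the second, $z_k=0$ for $t_k=0$, and the columns $h_{t(i)}$ have gain zero at $z$. Hence $z=z^*$.

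For (b), the gain of $h_t$ is at least $2N-0.1$. A regular column with a signal job in a group with $t_i=1$ has gain at most $2N-1.8$. Among the other regular columns, $h_t$ is the unique maximizer of the integer $-\gamma(h)$, and therefore of $P(h)$.

For (c), each regular column is $\bar h$, is one of the $h_{t(i)}$, or is covered by (9). □

**THEOREM 2.** *For every $N\ge3$ there are an instance with $O(N)$ jobs and machines and a feasible schedule on which every run of CG takes at least $2^N-1$ iterations. The weights are at most 9, and the processing times are integers bounded by a polynomial in $N$.*

PROOF. Take the model consisting of the clock and the gates (8), with $\omega=4^{-N}/16$. Then $\sum_k\varepsilon_k\le1/12$, so the solutions described in Lemma 4(a) are small. If $b_k\in h_t$, then $t_k=1$ and $u(b_k)<1$. By Lemma 4(b), (∗), and induction, iteration $t$ adds $h_t$ for $t=0,\dots,2^N-2$. Theorem 1 allows any pool, so columns added on other machines have no effect on this argument.

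The model has size $O(N)$. In Lemma 2, the only halving chain is that of the $\tau_r$, and each gate needs $O(1)$ literals. So the instance has $O(N)$ jobs and machines. □

**EXAMPLE 1.** For $N=3$ the run is as follows. Whenever a multiplier becomes positive, all lower ones return to zero, although every earlier column is still in the pool.

| $t$ | $(z_1,z_2,z_3)$ | Column added |
|---|---|---|
| 0 | $(0,0,0)$ | $\{e_1,a_2,a_3\}$ |
| 1 | $(10,0,0)$ | $\{b_1,e_2,a_3\}$ |
| 2 | $(0,8,0)$ | $\{e_1,b_2,a_3\}$ |
| 3 | $(9,8,0)$ | $\{b_1,b_2,e_3\}$ |
| 4 | $(0,0,6)$ | $\{e_1,a_2,b_3\}$ |
| 5 | $(9,0,6)$ | $\{b_1,e_2,b_3\}$ |
| 6 | $(0,7,6)$ | $\{e_1,b_2,b_3\}$ |

## 5. The Pool as a Memory

We now add machines whose columns encode an address and some data. To write, the network sets prices that make the desired column the solution of the pricing problem. To read, it sets prices that favor an address, so that the restricted master selects the old column with that address.

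### 5.1. A Recurrence

An instance of RECURRENCE consists of integers $N\ge3$ and $D\ge1$, an odd integer $L$ with $3\le L<2^N$, and a Boolean circuit $f$ with $N+2D$ inputs and $D$ outputs. It defines strings $X_t\in\{0,1\}^D$ by

$$X_t=0\quad(t<0),\qquad X_t=f(t,X_{t-1},X_{t-L})\quad(0\le t<2^N). \tag{10}$$

The question is whether $X_{2^N-2}$ consists of ones only.

**LEMMA 5.** *RECURRENCE is EXPTIME-hard.*

PROOF. We use the usual computation table. Fix a deterministic one-tape Turing machine with exponential running time, and an input. Choose $W=2^k\ge4$, with $k$ polynomial in the input length, so that the computation takes fewer than $W$ steps and stays strictly inside $W$ tape cells.

Write the configurations one after another as rows of length $W$, marking the scanned cell with the state and repeating the final configuration. Let $s_t$ be symbol number $t$, counted from 0. In the first row and at the ends of each row, a circuit of polynomial size computes $s_t$ from $t$. Elsewhere, $s_t$ is a fixed function of $s_{t-W+1}$, $s_{t-W}$, and $s_{t-W-1}$.

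Let $X_t$ encode $s_t,s_{t-1},s_{t-2}$ and a flag recording whether an accepting state has appeared. With $L=W-1$, this is a recurrence of the form (10). Take $N=2k+1$, and at $t=2^N-2$ let $f$ output $D$ copies of the flag instead. □

### 5.2. The Network

Given an instance of RECURRENCE, we use the clock and four *memory machines* $(d,p)$, where $d\in\{1,L\}$ and $p\in\{0,1\}$. Each has $R=N+D$ groups, namely $N$ address groups and $D$ data groups. The two signal jobs of a group have weight 8 and are labeled 0 and 1. A regular column without default jobs is a *word*. We write it as a pair (address, data).

At time $t$, machine $(d,p)$ is *reading* if $t\ge d$ and $t-d\equiv p\pmod2$, and its *current address* is then $t-d$. Otherwise it is *writing*, and its current address is $t$. Since $d$ is odd, a machine that is reading at time $t$ was writing at time $t-d$.

Build two Boolean circuits of polynomial size from input gates and NOR gates.

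- The *control circuit* has inputs $t_1,\dots,t_N$. For each memory machine, it computes a bit $\xi_{\rm read}$ saying whether the machine is reading. For each signal job $o$ in an address group, it computes a bit $\xi_o$ saying whether the label of $o$ agrees with the current address.
- The *data circuit* may use gates of the control circuit, and has $D$ further inputs for each memory machine. It applies $f$ to $t$, the bitwise OR of the inputs of the two machines with $d=1$, and the bitwise OR of the inputs of the two with $d=L$. For each signal job $o$ in a data group, it sets $\xi_o=1$ if the machine is reading or the label of $o$ agrees with the result, and $\xi_o=0$ otherwise.

We call the gates of these circuits *logic gates*. Number them topologically, with the $G_1$ control gates first and the $G_2$ data gates next. Define the scales

$$\theta_\ell=\omega^{\ell+1}\ \ (\ell\le G_1),\qquad\delta=\omega^{G_1+2},\qquad\theta_\ell=\omega^{\ell+2}\ \ (\ell>G_1),\qquad\delta'=\omega^{G_1+G_2+3}.$$

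Logic gate $\ell$ becomes a gate of the network with penalty 1, and its bit is represented by $\xi_\ell=g_\ell/\theta_\ell$. Its argument is one of

$$\theta_\ell\big(2u(e_k)/\varepsilon_k-1\big),\qquad\theta_\ell\big(2u(o)/\delta-1\big),\qquad\theta_\ell\big(1-\xi_{\ell'}-\xi_{\ell''}\big). \tag{11}$$

The first is used for the input $t_k$. The second is used for a data input, where $o$ is the job labeled 1 in the corresponding data group. The third is used for the NOR of gates $\ell'$ and $\ell''$.

Every signal job $o$ of a memory machine has $\gamma(o)=-(D+2)$. Each memory machine also has the following output gates, in which $o$ ranges over its signal jobs.

| Gate | Argument | Penalty |
|---|---|---|
| capacity gate | $\sum_ou(o)-R\delta'-R(\delta-\delta')\xi_{\rm read}$ | $2(D+2)$ |
| one for each $o$ in an address group | $u(o)+2R\delta(1-2\xi_o)$ | $D+1$ |
| one for each $o$ in a data group | $u(o)+2\delta'(1-2\xi_o)$ | $1$ |

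The number of gates and their penalties do not depend on $\omega$. In absolute value, the entries of $B$ are at most $4R\omega$. The entries of $A$ are at most 2, and at most $2\omega$ for logic gates. The entries of $\beta$ are at most $2R\,4^N\omega$. We can therefore take $\omega=2^{-r}$, with $r$ polynomial in the input length, so that:

- condition (2) holds;
- for $0\le\mu\le2\kappa$, the logic gates contribute to $A^T\mu$ a vector $\eta$ with $\sum_j|\eta_j|\le1/(10R)$;
- a solution is small whenever its nondefault weight is at most $\sum_k\varepsilon_k$ on the clock and at most $R\delta$ on each memory machine.

The model has polynomial size, and Lemma 4 applies to it.

### 5.3. Reading and Writing

Fix a memory machine and an equilibrium. Let $z$ be the multiplier of the capacity gate, and $s(o)$ the multiplier of the output gate of $o$. By Lemma 1(a),

$$q(o)=z-(D+2)+s(o)+\eta_o. \tag{12}$$

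Put $\hat\delta=\delta$ if the machine is reading at time $t$, and $\hat\delta=\delta'$ if it is writing.

**LEMMA 6.** *Let the clock store $\bar h,h_0,\dots,h_{t-1}$, where $0\le t\le2^N-1$. Whatever the memory machines store, every equilibrium is small, and the control circuit is evaluated correctly on $t$. On each memory machine, $\sum_ou(o)\le R\hat\delta$. In each address group, $s(o)=0$ for the job agreeing with the current address, and $s(o)=D+1$ for the other signal job.*

PROOF. By Lemma 4(a) and (11), the control gates have the intended values. If $\sum_ou(o)>R\hat\delta$, then $z=2(D+2)$ by (3), so $q(o)>0$ for all $o$. Only the default column can then have positive weight, a contradiction.

The nondefault weight is at most $\sum_ou(o)\le R\delta$, so the solution is small. As $0\le u(o)\le R\delta$, the argument of an address gate is negative if $\xi_o=1$ and positive if $\xi_o=0$. Now apply (3). □

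**LEMMA 7.** *In every run of CG, iteration $t\le2^N-2$ adds the following columns:*

- *$h_t$ on the clock;*
- *the word $(t,X_t)$ on each writing machine;*
- *the word $(t-d,\overline{X}_{t-d})$ on each reading machine $(d,p)$, where the bar denotes bitwise complement.*

PROOF. We use induction on $t$. By the induction hypothesis, Lemmas 4 and 6 apply, and hence so does Theorem 1. Consider the equilibrium that it provides. The clock adds $h_t$ as in the proof of Theorem 2.

On a memory machine, all stored nondefault columns are words. Their total weight $U$ satisfies $RU=\sum_ou(o)$, so $U\le\hat\delta$. In particular, the default column has positive weight. If $U<\hat\delta$, then $z=0$, and (12) gives $q(o)<0$ for all $o$. This is compatible with an equilibrium only if no word is stored, that is, if $t=0$. So $U=\hat\delta$ for $t\ge1$.

Consider a reading machine. Exactly one stored word has the current address, namely $(t-d,X_{t-d})$. The multipliers $s(o)$ sum to at most $D$ on this word, and to at least $D+1$ on any other stored word. All words have $R$ jobs, so by (12) this word is strictly cheaper than the others. It therefore receives the whole weight $\delta$. By (11), the data inputs of this machine equal $X_{t-d}$.

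On a writing machine, $u(o)\le\delta'<\delta/2$, so its data inputs are zero. For each $d$, exactly one of the two machines is reading if $t\ge d$, and neither is reading if $t<d$. The data circuit therefore computes $X_t$.

We can now determine $s(o)$ in the data groups from (3).

- On a writing machine, $u(o)\le\delta'$. Hence $s(o)=0$ if the label of $o$ agrees with $X_t$, and $s(o)=1$ otherwise.
- On a reading machine, the argument is $u(o)-2\delta'$, with $u(o)\in\{0,\delta\}$. Hence $s(o)=1$ on the data jobs of the word being read, and $s(o)=0$ on the others.

In both cases, every group has one signal job with $s(o)=0$ and one with $s(o)\ge1$. The jobs with $s(o)=0$ form the word named in the lemma.

It remains to compare these jobs with the default jobs. For $t\ge1$, take a word $h$ of positive weight. Then $q(h)=0$, because the default column has positive weight too. Moreover, $s(h)\ge1$. On a reading machine this is due to the data jobs, and on a writing machine it holds because no stored word has address $t$. Summing (12) over $h$ gives

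$$z-(D+2)\le-\frac{9}{10R}.$$

For $t=0$ the same inequality holds, because $z=0$.

By (12) and the bound on $\eta$, the job with $s(o)=0$ has negative $q$ and is strictly the cheapest in its group. So the stated word is the unique regular minimizer of $q$, and (∗) applies. □

The problem GENERATED COLUMN has as input a scheduling instance with its horizon, a feasible schedule, and a column of some machine. It asks whether CG ever adds that column. To make the question definite, fix any deterministic implementation in which one iteration takes at most exponential time in the input length.

**THEOREM 3.** *For every such implementation, GENERATED COLUMN is EXPTIME-complete under polynomial-time many-one reductions. It remains so for instances with weights at most 9 and processing times written in unary, on which all runs of CG give the same answer.*

PROOF. There are at most $m(T+1)^n$ columns, and every iteration except the last adds a new one. Simulating CG therefore takes exponential time.

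For hardness, take an instance of RECURRENCE and build the model of Section 5.2. Convert it into a scheduling instance as in Section 3, with $T=\max_i\sum_jp_{ij}$. This takes polynomial time and yields polynomially bounded processing times. The column in question is the word

$$h^*=(2^N-2,\ 1\cdots1)$$

on machine $(L,0)$.

By Lemma 7, all words added to this machine before iteration $2^N-2$ have smaller addresses. In iteration $2^N-2$ the machine is writing, and it adds $h^*$ exactly when $X_{2^N-2}$ consists of ones only.

We must still show that $h^*$ is not added later. After that iteration, the clock stores $\bar h,h_0,\dots,h_{2^N-2}$. As long as this is so, Lemmas 4 and 6 apply with $t=2^N-1$, and so does Theorem 1. Every $b_k$ has usage below 1, so $\psi$ vanishes on the clock. By Lemma 4(c), no clock column is added. The clock therefore remains in this state until CG stops.

In all these iterations, the current address of machine $(L,0)$ is $2^N-1-L$, which differs from $2^N-2$. By Lemma 6, $h^*$ contains an address job with $s(o)=D+1$. By (12) and Theorem 1(iii), replacing it by the other signal job of its group strictly lowers the reduced cost. So $h^*$ is never a column of minimum reduced cost in these iterations. Lemma 5 completes the proof. □

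**COROLLARY 1.** *GENERATED COLUMN cannot be solved in polynomial time, even for unary data. It cannot be solved in polynomial space unless PSPACE = EXPTIME.*

PROOF. Both statements follow from Theorem 3. The first uses P ≠ EXPTIME, a consequence of the time hierarchy theorem (Hartmanis and Stearns 1965). □

## 6. Concluding Remarks

Vredeveld and Hurkens named two obstacles to a polynomial-time guarantee for their method: the length of the horizon and the number of columns. For procedure CG, Theorem 2 shows that the second is real even when the first is absent. Theorem 3 shows that the pool can serve as working memory for an arbitrary exponential-time computation. Unless PSPACE = EXPTIME, CG is thus strictly harder to predict than the simplex method with Dantzig's rule.

The difficulty lies in the procedure. On our instances, (LPX) can be written out and solved in polynomial time. For arbitrary processing times, the set-partitioning relaxation can be approximated to any fixed accuracy in polynomial time (Sviridenko and Wiese 2013).

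Our results use a prescribed initial schedule, exact solutions of the restricted master, and a number of machines that grows with the instance. They do not cover a start from artificial columns alone, dual stabilization, or column deletion. Nor do they show that CG is slow to reach a fixed relative accuracy. We leave these cases open, together with the case of a fixed number of machines.

## References

Adler, I., C. Papadimitriou, A. Rubinstein. 2014. On simplex pivoting rules and complexity theory. *Proceedings of IPCO 2014*, LNCS 8494, Springer. 13–24.

Bansal, N., A. Srinivasan, O. Svensson. 2016. Lift-and-round to improve weighted completion time on unrelated machines. *Proceedings of STOC 2016*. 156–167.

Chen, Z.-L., W. B. Powell. 1999. Solving parallel machine scheduling problems by column generation. *INFORMS Journal on Computing* **11** 78–94.

Dadush, D., C. Hojny, S. Huiberts, S. Weltge. 2022. A simple method for convex optimization in the oracle model. *Proceedings of IPCO 2022*. arXiv:2011.08557.

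Disser, Y., M. Skutella. 2019. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* **15**, Article 5.

Dobkin, D., R. J. Lipton, S. Reiss. 1979. Linear programming is log-space hard for P. *Information Processing Letters* **8** 96–97.

Fearnley, J., P. W. Goldberg, A. Hollender, R. Savani. 2024. The complexity of computing KKT solutions of quadratic programs. *Proceedings of STOC 2024*.

Fearnley, J., R. Savani. 2015. The complexity of the simplex method. *Proceedings of STOC 2015*. 201–208.

Hartmanis, J., R. E. Stearns. 1965. On the computational complexity of algorithms. *Transactions of the American Mathematical Society* **117** 285–306.

Kelley, J. E. 1960. The cutting-plane method for solving convex programs. *Journal of the SIAM* **8** 703–712.

Klee, V., G. J. Minty. 1972. How good is the simplex algorithm? O. Shisha, ed. *Inequalities III*. Academic Press, New York.

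Lübbecke, M. E., J. Desrosiers. 2005. Selected topics in column generation. *Operations Research* **53** 1007–1023.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, MA.

Skutella, M. 2001. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM* **48** 206–242.

Smith, W. E. 1956. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* **3** 59–66.

Sviridenko, M., A. Wiese. 2013. Approximating the configuration-LP for minimizing weighted sum of completion times on unrelated machines. *Proceedings of IPCO 2013*, LNCS 7801, Springer. 387–398.

Van den Akker, J. M., C. A. J. Hurkens, M. W. P. Savelsbergh. 2000. Time-indexed formulations for machine scheduling problems: column generation. *INFORMS Journal on Computing* **12** 111–124.

Vredeveld, T., C. Hurkens. 2002. Experimental comparison of approximation algorithms for scheduling unrelated parallel machines. *INFORMS Journal on Computing* **14** 175–189.

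Zhang, B. H., T. Sandholm. 2024. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.
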